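# The Price of Properness in Online Probabilistic Label Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label trees (PLTs) can choose among $m$ labels with $O(\log m)$ classifier calls, provided that the tree suits the data. Jasinska-Kobus et al. (2020) gave an efficient online algorithm that is *proper*: its classifiers are those it would have trained had it known its current tree in advance. They left open how good the trees built by such algorithms can be. We settle this question in the worst case, up to logarithmic factors, for linear classifiers in $\mathbb R^d$ trained by SGD or AdaGrad. We first show that storing checkpoints and replaying examples is essentially the most compact way to be proper. Next, we construct i.i.d. streams that a balanced tree classifies perfectly, but on which every proper algorithm with memory $rmd$ needs $\tilde\Omega(\min\{m,d/r\})$ calls for constant precision@1. This holds however long the algorithm runs and however its weights are later retrained. For $d\ge m$, a proper and efficient algorithm can thus be nearly as slow as 1-vs-All. Finally, we give a matching upper bound and a version of the lower bound for finite precision.

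## 1 Introduction

Tagging, recommendation and advertising systems often choose among millions of labels. Evaluating one classifier per label, as in 1-vs-All, is then too slow. Label trees avoid this by placing the labels at the leaves and searching only the promising branches. Examples are hierarchical softmax (Morin and Bengio, 2005), conditional probability trees (Beygelzimer et al., 2009) and PLTs (Jasinska et al., 2016). Their performance depends strongly on the tree, which batch methods usually obtain by clustering label centroids (Prabhu et al., 2018).

Jasinska-Kobus et al. (2020) studied how to build the tree from a stream. They asked for two properties. An algorithm is *proper* if its node classifiers always equal those obtained by training its current tree on the whole stream. It is *efficient* if its time and memory are within a constant factor of that training. Their OPLT algorithm has both properties, at the price of an auxiliary classifier in each node.

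In their experiments, OPLT was much less accurate than a tree built by clustering. They expected better tree building policies to narrow this gap, and suggested that the auxiliary classifiers could be made to use less memory. Later work developed such policies and evaluated them empirically (Jasinska-Kobus et al., 2021). In this paper we determine how far both improvements can go in the worst case.

### 1.1 Main contribution

To our knowledge, no lower bound was known for proper online PLT algorithms. Ours cover algorithms that buffer examples, maintain several trees, rebuild them arbitrarily, and have unlimited computing time.

#### 1.1.1 Memory of proper algorithms

A proper algorithm must be able to reproduce the classifiers of every tree that it may output later. We characterize the memory needed for this by a combinatorial quantity, the *replay number*. For SGD the characterization is sharp up to a factor $(d+1)/(d-1)$. It implies that the auxiliary classifiers of OPLT cannot be compressed.

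Checkpoints and replay are a known way to implement exact unlearning (Bourtoule et al., 2021). Cherapanamjeri et al. (2025) prove memory lower bounds for unlearning in terms of dimensions of a hypothesis class. Our result instead concerns an arbitrary family of runs of a gradient method. We bound the number of stored reals by the rank of a derivative, an idea used by Abelson (1980), and evaluate this rank with Rado's transversal theorem.

#### 1.1.2 Prediction cost

Our main result is that, with memory $rmd$, constant precision@1 can require $\tilde\Omega(\min\{m,d/r\})$ classifier calls, although $2\log m+1$ suffice for the best tree. The stream is i.i.d., multi-class and noiseless, and the best tree can be read off the label centroids.

The closest earlier result is by Daniely et al. (2012). They show that for $d\ll m$, a balanced tree with randomly placed labels has error at least about $1/2$ when prediction follows a single path. We borrow their idea of bounding approximation error by counting classifiers. Our setting also requires us to handle search with backtracking, trees of any shape, and trees chosen after the distribution has been learned.

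#### 1.1.3 Tightness and finite precision

We show that an algorithm with a buffer attains the same trade-off on every distribution separable by a tree of logarithmic depth. The results above use exact real arithmetic. We also prove a nearly linear lower bound when memory is measured in bits, for any node learner that keeps feature sums.

### 1.2 Organization of the paper

Section 2 fixes the model. Section 3 characterizes the memory of proper algorithms. Section 4 contains the bounds on prediction cost, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem statement

Logarithms are to base 2, and a tilde hides powers of $\log(md)$. An observation consists of a vector $x\in\mathbb R^d$ and a set of relevant labels. In the *multi-class* case this set has one element.

A label tree $T$ has one leaf per label, and every internal node $v$ has $\deg_v\ge2$ children. Let $\mathcal L_v$ be the set of labels below $v$. An observation trains the root and every node whose parent has a relevant label below it. It is positive for $v$ if $\mathcal L_v$ contains a relevant label, and negative otherwise.

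Node classifiers are linear. With $\bar x=(x,1)$ and $\sigma(u)=1/(1+e^{-u})$, the score of $v$ is
$$\hat\eta_v(x)=\prod_{v'\in\mathrm{Path}(v)}\sigma(\langle\theta_{v'},\bar x\rangle),$$
where $\mathrm{Path}(v)$ runs from $v$ to the root. Uniform-cost search (Jasinska-Kobus et al., 2020, Algorithm 4) repeatedly takes the highest-scoring node from a queue. It returns the node if it is a leaf. Otherwise it *expands* the node by calling the classifiers of its children and adding them to the queue.

**Definition 1.** For a given distribution, $\mathrm{prec}_q(T)$ is the supremum, over all weights, of the probability that uniform-cost search returns a relevant label within $q$ classifier calls.

This quantity measures the tree alone, so an upper bound on it applies to every way of training the weights.

Before returning label $j$, the search expands every node of
$$W(x,j)=\{v\text{ internal}:\hat\eta_v(x)>\hat\eta_j(x)\}.$$
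This set is closed under taking ancestors and contains all ancestors of $j$. We call $j$ *$q$-reachable at $x$* if $\sum_{v\in W(x,j)}\deg_v\le q$. Our lower bounds use only that a label returned within $q$ calls is $q$-reachable. This also holds for top-$k$ search and for search with a common threshold.

The node learner has state $(\theta,G,i)$, initially $(0,\delta\mathbf 1,0)$ with $\delta>0$. On an example $(x,z)$ with $z\in\{0,1\}$, it computes $g=(\sigma(\langle\theta,\bar x\rangle)-z)\bar x$ and sets, coordinatewise,
$$i\leftarrow i+1,\qquad G\leftarrow G+\beta g^2,\qquad \theta\leftarrow\theta-\gamma_i\,g/\sqrt G. \tag{1}$$
The step sizes $\gamma_i>0$ are arbitrary. This is SGD on the logistic loss for $\beta=0$, and AdaGrad (Duchi et al., 2011) for $\beta=1$. The latter was used in the OPLT experiments.

**Definition 2** (Jasinska-Kobus et al., 2020)**.** An online algorithm is *proper* if, on every stream and at every time $t$, it outputs a tree $T_t$ on the labels seen so far, together with the learner states obtained by training $T_t$ on the first $t$ observations.

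Between observations, an algorithm keeps a finite bit string and some real numbers. We count only the real numbers. To exclude packing many numbers into one, we make the following assumption. Fix the first $n$ label sets and write $X=(x_1,\dots,x_n)$. Then almost every $X$ has a neighborhood on which the string is constant and the stored numbers are analytic in $X$. This holds for programs built from arithmetic, elementary functions, comparisons and rounding, because a nonconstant analytic function has null level sets.

A randomized algorithm must be proper and obey its memory bound for every value of its random seed. Training a fixed tree stores $O(md)$ numbers. Hence an efficient algorithm stores at most $rmd$ numbers with $r=O(1)$.

## 3 Memory of proper online algorithms

### 3.1 Checkpoints and replay

The *history* of a node is the vector $h\in\{-,0,+\}^n$ that records whether each of the first $n$ observations is negative, unused or positive for it. Let $\theta_h(X)$ be the resulting weights. By (1), the history $-h$ gives weights $-\theta_h$ and the same $G$ and $i$. We therefore normalize histories so that the first nonzero sign is $+$.

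Suppose that we buffer the examples indexed by $E\subseteq[n]$. The *checkpoint* of $h$ is its prefix $(h_1,\dots,h_t)$, where $t$ is the last index outside $E$ with $h_t\ne0$. If there is no such index, $h$ has no checkpoint. The state for $h$ can be recovered by replaying buffered examples from the state at its checkpoint, or from the initial state.

**Definition 3.** For a set $H$ of histories, let $K_E(H)$ be the number of their distinct checkpoints. The *replay number* of $H$ is
$$\kappa(H)=\min_{E\subseteq[n]}\big(|E|+K_E(H)\big).$$

Thus $(d+1)\kappa(H)$ numbers suffice to reproduce all of $H$ for SGD, and twice as many suffice for AdaGrad. The next theorem shows that no other representation is substantially smaller.

Call a tree *available* at time $n$ if the algorithm outputs it at some time $t\ge n$ on some continuation of the stream. Let $H(X)$ consist of the histories, on the first $n$ observations, of all nodes of available trees.

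**Theorem 1.** *Fix a proper algorithm, its seed, and the first $n$ label sets. For almost every $X$, the algorithm stores at least $(d-1)\,\kappa(H(X))$ numbers at time $n$.*

The proof is in Appendix A. It shows that the Jacobian of $X\mapsto(\theta_h(X))_{h\in H}$ has rank at least $(d-1)\kappa(H)$ almost everywhere.

### 3.2 Auxiliary classifiers

OPLT can attach a new label as a child of any node $v$. On earlier observations, the new leaf is negative exactly where $v$ is positive. The auxiliary classifier of $v$ stores this history. With SGD, OPLT therefore keeps $2N(d+1)$ numbers for a tree with $N$ nodes. This is optimal, including the factor 2.

**Corollary 1.** *For every $m\ge2$ there is a sequence of $n$ label sets over $[m]$ such that the following holds for almost every $X$. Suppose that a proper algorithm outputs a tree with $N$ nodes at time $n$, and that for each node, a tree with a new label attached there is available. Then the algorithm stores at least $2N(d-1)$ numbers.*

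*Proof.* Let the first part of the sequence contain the empty set, all singletons and all pairs. Let the second part contain every singleton $4m>2N$ times.

The $N$ regular and $N$ auxiliary histories are distinct on the first part, even up to sign. Indeed, auxiliary histories have a single sign and distinct supports, while regular ones have both signs. Only the root uses the observation with no labels. For any other node $v$, the singletons determine the partition of its parent's labels into $\mathcal L_v$ and the rest. A pair meeting both parts identifies $\mathcal L_v$.

If $|E|<2N$, each of these histories has a nonzero entry outside $E$ in the second part, so their checkpoints are distinct. Hence $\kappa(H(X))\ge2N$, and Theorem 1 applies. ∎

## 4 Prediction cost of proper online PLTs

Call a multi-class distribution *$\Delta$-separable* if some binary label tree $T^*$ of depth at most $\Delta$, with an affine test at each internal node, almost surely routes $x$ to its label without meeting a zero test value. Scaling the tests gives $\mathrm{prec}_{2\Delta+1}(T^*)=1$.

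### 4.1 The lower bound

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $r\ge1$. Let $m$ be a power of two, put $L=\log(md)$, and suppose that*
$$1\le q\le \frac{10^{-6}\varepsilon^2}{L^2}\,\min\Big\{m,\ \frac{\varepsilon d}{r+L}\Big\}.$$
*For every proper algorithm that stores at most $rmd$ numbers on streams over $[m]$, there is a $(\log m)$-separable distribution such that, with probability at least $1-2/m$ over an i.i.d. stream and the seed,*
$$\mathrm{prec}_q(T_t)\le\varepsilon\qquad\text{for all }t\ge 2m\lceil16(r+L)/\varepsilon\rceil.$$

In particular, for $m\le d\le\mathrm{poly}(m)$, a proper and efficient algorithm needs $\Omega(m/\log^3m)$ calls to reach any constant precision. This covers OPLT with every efficient policy.

The distribution is as follows. Split the labels into groups $\Gamma_1,\dots,\Gamma_{m/s}$ of size $s$, a power of two. Independently for each group $g$, draw a uniform bijection $\pi_g:\Gamma_g\to[s]$ and a vector $u_g\sim\mathcal N(0,m^4I_{d-2})$. These parameters stay fixed. An observation has a uniform label $j$ and, if $j\in\Gamma_g$, features
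$$x=\big(\xi,\ \langle u_g,\xi\rangle+\pi_g(j),\ g+\zeta\big), \tag{2}$$
where $\xi\sim\mathcal N(0,I_{d-2})$ and $\zeta\sim\mathrm{Unif}[-\frac14,\frac14]$ are independent noise.

This distribution is $(\log m)$-separable. The tree $T^*$ finds $g$ by binary search on $x_d$, and then finds $\pi_g(j)$ by binary search on $x_{d-1}-\langle u_g,\xi\rangle$.

The proof rests on three lemmas. The first says that the early observations hide the orders $\pi=(\pi_g)_g$.

**Lemma 1.** *Let $d\ge6$. Fix the first $n$ labels, and suppose that each group occurs at most $d/4$ times among them. Then the law of $(X,\pi)$ is within total variation distance $1/(2m)$ of a law under which $\pi$ is uniform, and $X$ has a density and is independent of $\pi$.*

*Proof.* Obtain the second law by deleting the term $\pi_g(j)$ from (2). Suppose that group $g$ occurs $n_g\ge1$ times, and let $\Xi$ be the $n_g\times(d-2)$ matrix of its noise vectors. Given $\Xi$ and $\pi$, the coordinates $x_{d-1}$ of these observations form a Gaussian vector with covariance $m^4\Xi\Xi^\top$, which is almost surely nonsingular. Its means under the two laws differ by a vector of squared norm at most $n_gs^2$.

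The mean of the inverse Wishart matrix $(\Xi\Xi^\top)^{-1}$ is $I/(d-3-n_g)$, and $d-3-n_g\ge n_g$. So the group contributes at most $s^2/(2m^4)$ to the Kullback–Leibler divergence. The total is at most $1/(2m^2)$, and Pinsker's inequality gives the claim. ∎

The second lemma says that during this period a proper algorithm commits to a small pool of nodes. Call a tree *compatible* with a set $Z$ and a family $\mathcal B$ if every internal node $v$ satisfies $\mathcal L_v\subseteq Z$ or $\mathcal L_v\in\mathcal B$.

**Lemma 2.** *Consider a multi-class prefix in which each label of $[m]$ occurs in the first half, and at least $R/2$ times in the second half. If $\kappa(H(X))\le\rho$, then there are $Z$ and $\mathcal B$, with $|Z|\le2\rho/R$ and $|\mathcal B|\le\rho$, with which all available trees on $[m]$ are compatible.*

*Proof.* Let $E$ attain the replay number. Let $Z$ consist of the labels whose occurrences in the second half all lie in $E$. Then $|Z|R/2\le|E|\le\rho$.

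If $v$ is internal and $\mathcal L_v\not\subseteq Z$, the checkpoint of a child of $v$ extends into the second half. Its support in the first half determines $\mathcal L_v$. There are at most $\rho$ checkpoints, and hence at most $\rho$ such sets. ∎

The third lemma says that no tree assembled from a small pool supports fast search in a random order. A *line* is a map $x(i)=x^0+i\,x^1$ with $x^0,x^1\in\mathbb R^d$.

**Lemma 3.** *Fix $Z$, $\mathcal B$, and a set $\Gamma$ of $s\ge2$ labels. Let $a\ge1+\log s$, let $k\ge a$ be an integer, and put $N=\lfloor s(1+\log s)/a\rfloor$. For a uniform bijection $\pi:\Gamma\to[s]$, the following fails with probability at most*
$$\big((|\mathcal B|+1)s^{18}\big)^N\,(2eaq/k)^k.$$
*For every compatible tree, all weights and every line, fewer than $k$ labels $j\in\Gamma\setminus Z$ are $q$-reachable at $x(\pi(j))$.*

A whole tree has enough weights to encode $\pi$, so counting all of them is useless. The proof, in Appendix B, finds $N$ nodes whose weights alone confine the search to a short list of labels.

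*Proof of Theorem 2.* Set
$$R=\lceil16(r+L)/\varepsilon\rceil,\qquad n=2Rm,\qquad a=80L^2/\varepsilon.$$
Let $s$ be the largest power of two not exceeding $\min\{m,d/(16R)\}$, and let $k=\lceil\varepsilon s/2\rceil$. Since $R\le17(r+L)/\varepsilon$, the hypothesis gives $s\ge1800\,qL^2/\varepsilon^2$. In particular, $k\ge4eaq$.

By Chernoff bounds, with probability at least $1-3me^{-R/8}\ge1-1/(2m)$, the first $n$ labels satisfy the assumption of Lemma 2 and each group occurs at most $4Rs\le d/4$ times. Fix such labels and the seed.

Call $(X,\pi)$ *hard* if the following holds for every available tree on $[m]$, all weights, and every choice of one line $x_g(\cdot)$ per group: at most $\varepsilon m$ labels $j$ are $q$-reachable at $x_g(\pi_g(j))$, where $g$ is the group of $j$. This event does not involve the vectors $u_g$.

Consider first the independent law of Lemma 1. By Theorem 1, almost surely $\kappa(H(X))\le2rm$. Lemma 2 gives $Z$ and $\mathcal B$, independent of $\pi$, with $|Z|\le\varepsilon m/4$ and $|\mathcal B|+1\le md$. Apply Lemma 3 to each group. As $N\le sL/a$, the failure probability for one group is at most
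$$2^{19LN-k}\le2^{-\varepsilon s/4}\le m^{-2}.$$
If no group fails, at most $(m/s)(k-1)+|Z|\le\varepsilon m$ labels are reachable. So $(X,\pi)$ is hard with probability at least $1-1/m$.

Under the true law, and accounting for the labels, $(X,\pi)$ is therefore hard with probability at least $1-2/m$. By averaging, the same holds for some fixed parameters $(u_g,\pi_g)_g$.

Finally, every $T_t$ with $t\ge n$ is available. Conditionally on the noise $(\xi,\zeta)$ of a test observation, (2) places each group on a line, and the label is still uniform. Hardness thus gives $\mathrm{prec}_q(T_t)\le\varepsilon$. ∎

**Remark 1.** Both properness and the memory bound are needed. The centroid of label $j$ in (2) is $(0,\pi_g(j),g)$. Rounding the last two coordinates of the running centroids therefore identifies $T^*$ from some time on, almost surely. An algorithm that restarts its classifiers whenever this estimate changes uses $O(md)$ memory and misses only finitely many updates. An algorithm that stores the whole stream can instead replay it and remain proper.

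### 4.2 A matching upper bound

**Theorem 3.** *There is a constant $C$ with the following property. Given $m$, $\Delta\ge1$, $\varepsilon\in(0,1)$ and an integer $r\ge C\varepsilon^{-1}\log(2/\varepsilon)$, put*
$$K=\min\Big\{m,\ \Big\lceil\frac{C\Delta d\log(rm)}{\varepsilon r}\Big\rceil\Big\}.$$
*There is a proper algorithm that stores $O(rmd)$ numbers and satisfies, on every $\Delta$-separable distribution over $[m]$ and with probability at least $1-e^{-m}$,*
$$\mathrm{prec}_{2\Delta+K+2}(T_t)\ge1-\varepsilon\qquad\text{for all }t\ge rm.$$

The algorithm buffers $rm$ observations, learns the upper levels of a tree from them, and attaches at most $K$ labels directly to each resulting cell. Appendix C gives the details. The theorem concerns memory and the quality of the tree. It does not bound the time spent finding the tree, or the error of the particular weights produced by (1).

Take $\Delta=\log m$, precision $2/3$, and $r$ above a sufficiently large constant. Theorems 2 and 3 then show that the best prediction cost a proper algorithm can guarantee is
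$$\tilde\Theta\big(1+\min\{m,d/r\}\big).$$
In particular, polylogarithmic prediction cost requires $\tilde\Theta(md^2)$ memory, although the model itself has only $O(md)$ weights.

### 4.3 Finite precision

A similar obstruction holds without real arithmetic. In this subsection features are integers, and we replace (1) by any deterministic learner that *keeps feature sums*: its state determines the sum of its positive examples. Nearest-centroid and naive Bayes learners that store their sufficient statistics have this property. No regularity of the algorithm is assumed.

**Theorem 4.** *Let $m$ be a power of two, $d=2m^7+1$, $\varepsilon\in(0,1)$ and $r\ge1$. Suppose that*
$$1\le q\le\frac{10^{-3}\varepsilon^2m}{(18r)^{1/\varepsilon}\log^2m}.$$
*Consider an algorithm that is proper for a learner keeping feature sums, and whose memory after $m^3$ observations fits in $rmd$ bits. There is a distribution with at most two labels per observation and $O(\log m)$-bit features, on which some tree has $\mathrm{prec}_{2\log m+1}=1$, but with probability at least $1-3/m$,*
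$$\mathrm{prec}_q(T_t)\le\varepsilon+1/m\qquad\text{for all }t\ge m^3.$$

An efficient algorithm with $O(\log m)$-bit words has $r=O(\log m)$, so for fixed $\varepsilon$ it again needs $\tilde\Omega(m)$ calls. The proof, in Appendix D, shows that at most $(18r)^m$ trees remain available.

## 5 Summary

We determined, up to logarithmic factors, the worst-case trade-off between the memory of a proper online PLT algorithm and the prediction cost of its tree. In high dimension, properness and efficiency together can remove almost the entire speed advantage of a label tree. We also showed that OPLT with SGD uses essentially the least memory that keeps all of its insertion points open.

By Remark 1, the hard distributions become easy once an algorithm may discard finitely many early updates. This suggests studying relaxed forms of properness. Our bounds do not cover beam search, label-specific thresholds or normalization across siblings, and they make no claim about particular benchmark data.

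## A Proof of the result from Section 3.1

Let $J_H(X)$ be the Jacobian of $X\mapsto(\theta_h(X))_{h\in H}$. There are only finitely many sets $H$, so Theorem 1 follows from the next two lemmas.

**Lemma 4.** *For almost every $X$, a proper algorithm that stores $S$ numbers at time $n$ satisfies $\operatorname{rank}J_{H(X)}(X)\le S$.*

*Proof.* For a fixed example, the update (1) is finite-to-one. Indeed, given the new state $(\theta',G',i)$, the old state is determined by $\lambda=\sigma(\langle\theta,\bar x\rangle)-z\in[-1,1]$. This number solves
$$\lambda=\sigma(\langle\theta',\bar x\rangle+c\lambda)-z,\qquad c=\gamma_i\sum_l\bar x_l^2/\sqrt{G'_l}.$$
The equation is analytic on $\mathbb R$ and is not an identity, so it has finitely many solutions in $[-1,1]$.

Near almost every $X$, the stored numbers form an analytic map of constant rank. By the constant rank theorem, $X$ lies on a connected manifold $F$ of codimension at most $S$ on which the whole memory is constant.

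Take $h\in H(X)$ and a continuation that witnesses it. On this continuation the algorithm gives the same output for every $X'\in F$. By properness, the output state of the corresponding node arises from the state for $h$ on $X'$ by a fixed finite sequence of updates. Hence $\theta_h$ takes finitely many values on $F$, and by continuity it is constant. The tangent space of $F$ at $X$ thus lies in the kernel of $J_{H(X)}(X)$. ∎

We use Rado's theorem in its deficiency form (Rado, 1942; Perfect, 1969). For subspaces $V_1,\dots,V_n$ of a finite-dimensional space, the maximum rank of $(v_1,\dots,v_n)$ over $v_t\in V_t$ equals
$$\nu=\min_{E\subseteq[n]}\Big(|E|+\dim\sum_{t\notin E}V_t\Big). \tag{3}$$

**Lemma 5.** *For every $H$ and almost every $X$, $\operatorname{rank}J_H(X)\ge(d-1)\kappa(H)$.*

*Proof.* The weights are analytic in $X$, so it suffices to find one such point.

*Step 1: linearization.* Write $x_t=(a_t,\xi_t)\in\mathbb R\times\mathbb R^{d-1}$ and consider points with all $\xi_t=0$. After a normalized prefix $p$ of length $t-1$, the learner has a first weight $w_p$ and a bias $b_p$, both depending on $a_1,\dots,a_{t-1}$. Its other weights vanish. Let $|p|$ be the number of nonzero signs in $p$.

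Under a perturbation of $\xi$, the weights on the $\xi$-coordinates are $O(\|\xi\|)$. All inner products and accumulators therefore change by $O(\|\xi\|^2)$. So the derivative of the $\xi$-block of $\theta_h$ with respect to $\xi_t$ is $\delta^{-1/2}c_t(h)I_{d-1}$, where $c_t(h)=0$ if $h_t=0$, and otherwise
$$c_t(h)=\gamma_{|p|+1}\big(\mathbf 1[h_t=+]-\sigma(w_pa_t+b_p)\big),\qquad p=(h_1,\dots,h_{t-1}).$$
It remains to make the columns $c_1,\dots,c_n\in\mathbb R^H$ have rank at least $\kappa(H)$.

*Step 2: the span of one column.* For $p$ of length $t-1$, let $M_p\in\mathbb R^H$ indicate the histories that begin with $(p,+)$ or $(p,-)$. Let $M_p^+$ indicate those that begin with $(p,+)$. Writing $0$ for the zero prefix of this length, we have
$$c_t=f_t-\sum_{p\ne0}\gamma_{|p|+1}\,\sigma(w_pa_t+b_p)M_p,\qquad f_t=\frac{\gamma_1}2M_0+\sum_{p\ne0}\gamma_{|p|+1}M_p^+.$$

The linearization of Step 1, applied to the first coordinate, shows that the gradient of $w_p$ at the origin has sign pattern $p$. Thus, for almost every $(a_1,\dots,a_{t-1})$, the numbers $|w_p|$ with $p\ne0$ are nonzero and distinct.

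The functions $1$ and $a\mapsto\sigma(w_pa+b_p)$ are then linearly independent. To see this, use $\sigma(u)=1-\sigma(-u)$ to make all slopes positive, and compare the rates of decay as $a\to-\infty$. Consequently, as $a_t$ varies, $c_t$ spans
$$V_t=\operatorname{span}\big(\{f_t\}\cup\{M_p:p\ne0\text{ has length }t-1\}\big).$$
This space does not depend on the features.

*Step 3: attaining rank $\nu$.* By (3), there are $v_t\in V_t$ that form a matrix with a nonzero $\nu\times\nu$ minor. Replace $v_t$ by $c_t$ in the order $t=1,\dots,n$. Suppose that before step $t$ the minor is nonzero for almost every $(a_1,\dots,a_{t-1})$. If it uses column $t$, it is a nonzero linear functional of that column on $V_t$. By Step 2, it becomes a nonzero analytic function of $a_t$, so it is nonzero for almost every $(a_1,\dots,a_t)$. By induction, $(c_1,\dots,c_n)$ attains rank at least $\nu$.

*Step 4: $\nu\ge\kappa(H)$.* Let $E$ be an inclusion-maximal minimizer in (3). For each $t\notin E$,
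$$f_t\in\sum_{t'\notin E\cup\{t\}}V_{t'}, \tag{4}$$
since otherwise $E\cup\{t\}$ would also be a minimizer. Note that the value at $h$ of a vector in $V_{t'}$ depends only on $h_1,\dots,h_{t'}$, and vanishes if $h_{t'}=0$. This has two consequences.

First, no checkpoint has the form $(0,+)$. If $h$ had such a checkpoint of length $t$, the right side of (4) would vanish at $h$, whereas $f_t(h)\ne0$.

Second, $(p,+)$ and $(p,-)$ are never both checkpoints. If they had length $t$ and belonged to $h$ and $h'$, every vector on the right side of (4) would agree at $h$ and $h'$, whereas $f_t(h)\ne f_t(h')$.

Now list the distinct checkpoints $(p^i,\pm)$ by increasing length, and choose a history $h^i$ for each. The prefixes $p^i$ are nonzero and distinct, and each $M_{p^i}$ lies in $\sum_{t\notin E}V_t$. We have $M_{p^i}(h^i)=1$ and $M_{p^i}(h^j)=0$ for $j<i$. These $K_E(H)$ vectors are therefore independent, and $\nu\ge|E|+K_E(H)\ge\kappa(H)$. ∎

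## B Proof of the result from Section 4.1

We prove Lemma 3. We use the bound of Warren (1968) in the form given by Goldberg and Jerrum (1995): $\ell$ real polynomials of degree at most $D$ in $b\le\ell$ variables have at most $(8eD\ell/b)^b$ sign patterns in $\{-,0,+\}^\ell$.

Let $Y=\Gamma\setminus Z$. If $|Y|<a$ there is nothing to prove. Otherwise fix a compatible tree, and call $|\mathcal L_v\cap Y|$ the *size* of $v$.

*Step 1: a small set of nodes.* Join each internal node to one child of largest size. This partitions the tree into heavy paths (Sleator and Tarjan, 1983). Let $s_P$ be the size of the top node of a path $P$. Mark the first $\lfloor s_P/a\rfloor$ internal nodes of $P$, or all of them if there are fewer. Let $U$ consist of the marked nodes whose ancestors are all marked. It contains the root.

Leaving a heavy path at least halves the size. So a label of $Y$ lies below at most $1+\log s$ tops of paths, and $|U|\le N$. Every node $u\in U$ has positive size, so $\mathcal L_u\in\mathcal B$.

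Let $A_u$ be the set of labels of $Y$ whose lowest ancestor in $U$ is $u$. We claim that every ancestor-closed set $W$ of internal nodes satisfies
$$\sum_{u\in W\cap U}|A_u|\le2a\sum_{v\in W}\deg_v. \tag{5}$$
The labels of $A_u$ lie below the unmarked children of $u$. If such a child is a leaf or starts a new heavy path, its size is at most $a$. These children contribute at most $a\sum_{v\in W}\deg_v$ in total.

Any other such child continues the path $P$ of $u$, and $u$ is the last of the $\lfloor s_P/a\rfloor\ge1$ marked nodes of $P$. All of these marked nodes lie in $W$, and the child has size at most $s_P\le2a\lfloor s_P/a\rfloor$. This happens at most once per path, so these children contribute at most $2a|W|\le a\sum_{v\in W}\deg_v$. This proves (5).

*Step 2: short lists.* Fix weights and a line. For $i\in[s]$, take the largest set of the form $\{u\in U:\hat\eta_u(x(i))>\tau\}$ over which $\sum|A_u|\le2aq$. Let $\Lambda_i$ be the union of its sets $A_u$, so that $|\Lambda_i|\le2aq$.

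Suppose that $j\in Y$ is $q$-reachable at $x(i)$. Then $W(x(i),j)\cap U$ has the above form, obeys the size bound by (5), and contains the lowest ancestor of $j$ in $U$. Hence $j\in\Lambda_i$.

*Step 3: counting the lists.* The family $\{\mathcal L_u:u\in U\}$ has at most $(|\mathcal B|+1)^N$ possible values. It determines the sets $A_u$ and the ancestor relation on $U$. Given this family, the lists depend only on how the scores of the nodes in $U$ compare at each $i$.

On the line, we can write
$$1/\hat\eta_u(x(i))=\prod_{v\in\mathrm{Path}(u)}(1+\alpha_v\mu_v^{\,i})$$
with two positive parameters $\alpha_v,\mu_v$ per node of $U$. The comparisons are thus signs of at most $sN^2$ polynomials of degree at most $2sN$ in at most $2N$ variables. Since $N\le s$, there are at most $(8es^2N^2)^{2N}\le s^{18N}$ patterns. Over all compatible trees, weights and lines, at most $((|\mathcal B|+1)s^{18})^N$ systems of lists occur.

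*Step 4: the random order.* For a fixed system, the probability that $\pi^{-1}(i)\in\Lambda_i$ for at least $k\le s$ positions is at most
$$\binom sk(2aq)^k\,\frac{(s-k)!}{s!}=\frac{(2aq)^k}{k!}\le\Big(\frac{2eaq}k\Big)^k.$$
For $k>s$ it is zero. A union bound over the systems completes the proof. ∎

## C Proof of the result from Section 4.2

Let $n=rm$. Put $N=\lfloor\Delta m/K\rfloor$ if $K<m$, and $N=0$ otherwise. In both cases $N\le\varepsilon n/(Cd\log n)$.

*The algorithm.* Until time $n$, run OPLT and buffer the observations. Then find a binary decision tree of depth at most $\Delta$, with at most $N$ affine tests, such that:

- no buffered example meets a zero test value;
- buffered examples with the same label reach the same leaf, which we call a *cell*;
- each cell receives between 1 and $K$ labels.

Such a tree exists almost surely. Keep the tests of $T^*$ at nodes with more than $K$ labels, of which each level has fewer than $m/K$. Then remove the tests that do not split the buffered examples reaching them. A suitable tree can be found by enumeration and linear programming. On streams where none exists, simply continue OPLT.

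Replace each test by the perpendicular bisector of a shortest segment between the convex hulls of the examples on its two sides. This hyperplane does not depend on the choice of segment. By Carathéodory's theorem, it is determined by at most $d+1$ examples from each side.

Make each cell the parent of its labels, or a leaf if it has only one label. Replay the buffer to train the regular and auxiliary classifiers of this tree, and continue with the OPLT updates. Put all later labels in one additional subtree of the root. These updates preserve properness (Jasinska-Kobus et al., 2020, proof of Theorem 8), and the memory is $O(rmd)$.

*Routing error.* We use sample compression (Littlestone and Warmuth, 1986). The tests and the assignment of labels to cells are determined by the shape of the tree, $2(d+1)$ example indices per test, and a set of indices with one example of each observed label. There are at most $4^{N+1}n^{2(d+1)N}(er)^m$ such descriptions.

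For large $C$, each description uses at most $n/2$ examples, and the rule it defines is independent of the others. Say that the rule errs on an example unless it routes it, without a zero test value, to a cell containing its label. The chosen rule makes no error on the buffer. Its error rate therefore exceeds $\varepsilon$ with probability at most
$$4^{N+1}n^{2(d+1)N}(er)^m e^{-\varepsilon n/2}\le e^{-\varepsilon n/4}\le e^{-m},$$
again for large $C$.

*Weights.* Within cells we use the embedding of tree classifiers into linear multi-class classifiers from Daniely et al. (2012). Let $f_v$ be the tests of $T^*$, and let $s_{j,v}=\pm1$ be the side of $v$ that contains $j$. For $\omega>0$ define
$$\varphi_j(x)=\sum_{v\text{ above }j\text{ in }T^*}\omega^{\mathrm{depth}(v)}s_{j,v}f_v(x).$$
Let $x$ have label $y$, and let $j\ne y$. As $\omega\to0$, the leading term of $\varphi_y(x)-\varphi_j(x)$ is $2\omega^{\mathrm{depth}(v)}|f_v(x)|>0$, where $v$ is their lowest common ancestor.

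Give the root the constant classifier $1/2$. Give the two children of each learned test $f$ the classifiers $\sigma(\pm\lambda f)$, and give the root of the additional subtree $\sigma(-\lambda)$. Give each leaf $j$ below a cell the classifier $\sigma(\varphi_j)$.

Let $\lambda\to\infty$ and then $\omega\to0$. On almost every correctly routed example, the search eventually expands only the path to its cell and returns its label. This takes at most $2\Delta+K+2$ calls. By Fatou's lemma, $\mathrm{prec}_{2\Delta+K+2}(T_t)\ge1-\varepsilon$. ∎

## D Proof of the result from Section 4.3

Let $\mathcal P$ be the set of nonempty subsets of $[m]$ with at most two elements. For $A\subseteq[m]$, define $z_A\in\mathbb R^{\mathcal P}$ by $z_A(P)=\mathbf 1[P\cap A\ne\emptyset]$.

**Lemma 6.** *If $V\subseteq\mathbb R^{\mathcal P}$ is a subspace of dimension $\rho$, then at most $(2+4\rho/m)^m$ trees on $[m]$ have $z_{\mathcal L_v}\in V$ for all nodes $v$.*

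*Proof.* Let $V_i$ be the projection of $V$ onto the coordinates $P\subseteq[i]$. Let $\rho_i$ be the dimension of the kernel of the projection $V_i\to V_{i-1}$, so that $\sum_i\rho_i=\rho$. For a tree as in the statement, let $\mathcal F_i$ be the family of nonempty sets $\mathcal L_v\cap[i]$. This family is laminar: any two members are nested or disjoint.

For $i\ge2$, the family $\mathcal F_i$ arises from $\mathcal F_{i-1}$ as follows. Choose $B\in\mathcal F_{i-1}$, add $i$ to all members containing $B$, include $\{i\}$, and optionally keep $B$ itself. Call $B$ *admissible* if, for one of the two options, all resulting sets have their vectors in $V_i$.

If $B$ and $B'$ are admissible and $B\not\supseteq B'$, then $V_i$ contains both $z_{B\cup\{i\}}$ and $z_B$. So for all admissible $B$ except at most one, $z_{B\cup\{i\}}-z_B$ lies in the above kernel. This vector equals 1 at $\{i\}$ and $1-\mathbf 1[j\in B]$ at $\{i,j\}$. The indicators of these sets $B$ therefore span a space of dimension at most $\rho_i$.

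The indicators of a laminar family span those of its atoms, and a laminar family with $b$ atoms has at most $2b$ members. Thus at most $2\rho_i+1$ sets are admissible. The number of trees is at most $\prod_i(4\rho_i+2)\le(2+4\rho/m)^m$. ∎

*Proof of Theorem 4.* Let $n=m^3$ and $D=m^7$. Draw a uniform permutation $\pi$ of $[m]$ and independent uniform keys $k_1,\dots,k_D\in[m^5]$. For each observation, draw $J,J'\in[m]$, $c\in[D]$ and $\xi\in\{0,1\}^D$ uniformly and independently. Its label set is $\{J,J'\}$ and its features are
$$x=(\xi,\ \mathbf e_c,\ k_c+\pi(J)),$$
where $\mathbf e_c$ is a unit vector in $\mathbb R^D$. As $\pi(J)$ is a linear function of $x$, a balanced tree finds $J$ in $2\log m+1$ calls.

The first $n$ values of $c$ are distinct with probability at least $1-1/m$. In that case, deleting the terms $\pi(J)$ changes the law of the prefix by at most $nm/m^5=1/m$ in total variation. At a total cost of $2/m$, we may therefore delete these terms, which makes the prefix independent of $\pi$.

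With probability at least $1-m^2e^{-m}$, every $P\in\mathcal P$ occurs in the prefix. Choose one occurrence of each, with noise $\xi_P$. Condition on the seed and on everything in the prefix except these vectors. Let $S=rmd\le3rmD$. With probability at least $1-2^{-D}$, the memory state is shared by at least a fraction $2^{-S-D}$ of the possible values of $(\xi_P)_P$.

Since the algorithm is proper and the learner keeps feature sums, the memory state determines $\sum_Pz_{\mathcal L_v}(P)\xi_P$ for every node $v$ of every available tree on $[m]$. If the vectors $z_{\mathcal L_v}$ span dimension $\rho$, these equations hold for at most a fraction $2^{-\rho D}$ of the values. Hence $\rho\le S/D+1\le4rm$. By Lemma 6, at most $(18r)^m$ trees on $[m]$ are available.

Apply Lemma 3 to each of them with $\Gamma=[m]$, $Z=\emptyset$, $a=80\log^2m/\varepsilon$ and $k=\lceil\varepsilon m\rceil$. Take for $\mathcal B$ the label sets of its internal nodes. The hypothesis gives $2eaq/k\le\frac12(18r)^{-1/\varepsilon}$, and $m^{19N}\le2^{\varepsilon m/2}$. The union bound over the trees is therefore at most $2^{-\varepsilon m/2}$.

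The hypothesis also gives $\varepsilon m\ge10^3\log^2m$, so all the failure probabilities sum to at most $3/m$. By averaging, we may fix $\pi$ and the keys.

Given $\xi$ and $c$, test points lie on a line. So the search returns $J$ within $q$ calls with probability at most $\varepsilon$. It returns $J'$ with probability at most $1/m$, because $J'$ is independent of $x$. ∎
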